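# Short Cycles and Convergence of the Forward-Backward-Forward Algorithm for Quasimonotone Variational Inequalities with Large Zero Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-adaptive forward-backward-forward algorithm for a variational inequality whose operator $f$ is Lipschitz and quasimonotone on a Hilbert space. The weak convergence theorems of Liu–Yang, Yin–Hussain, and Wang–Liu–Yang need a dual solution, and they need the remaining zeros of $f$ to be finite in number or weakly isolated. We keep the algorithm unchanged and allow continua of zeros by excluding short cycles of the relation $\langle f(x),y-x\rangle>0$. If the feasible set has finite dimension $d$, every bounded run converges to a solution in each of two cases: the zeros outside the dual solution set have empty relative interior and there is no cycle of length $3$; or the zeros are arbitrary and there is no cycle of length at most $d+1$. For $d\ge2$, neither length can be lowered. Both results are proved in Hilbert spaces under conditions on continua of asymptotic zeros, and in this form the second contains the theorem of Yin and Hussain. No dual solution is assumed.

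## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f:H\to H$ is continuous. We consider the problem of finding $u\in C$ with

$$\langle f(u),x-u\rangle\ge0\quad\text{for all }x\in C.\tag{1}$$

Its solution set is denoted by $S$. It contains the closed convex set of dual (Minty) solutions

$$S_D=\{u\in C:\langle f(x),x-u\rangle\ge0\text{ for all }x\in C\}.$$

Korpelevich's extragradient method [1] solves monotone Lipschitz problems with two projections per iteration. Tseng's forward-backward-forward method [2] needs only one. Boţ, Csetnek, and Vuong [3] proved weak convergence of a relaxed version for Lipschitz, sequentially weakly continuous, pseudomonotone operators; see also [4].

For quasimonotone operators, $S$ may be larger than $S_D$, because every zero of $f$ in $C$ solves (1). Ye and He [5] handled this in finite dimension, assuming $S_D\ne\emptyset$, by projecting onto a growing intersection of half-spaces. For Tseng's method, Liu and Yang [6] obtained weak convergence when $f$ is Lipschitz, quasimonotone, and sequentially weakly continuous, and

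$$S_D\ne\emptyset,\qquad \{u\in C:f(u)=0\}\setminus S_D\ \text{ is finite}.\tag{2}$$

Yin and Hussain [7, Theorem 4] included relaxation and replaced weak continuity by

$$x^k\rightharpoonup x,\quad\liminf_k\|f(x^k)\|=0\quad\Longrightarrow\quad f(x)=0.\tag{3}$$

Wang, Liu, and Yang [8] allowed infinitely many zeros outside $S_D$, provided that they have pairwise disjoint weak neighborhoods of a prescribed form. These proofs rest on the fact that small steps cannot jump between separated cluster points. That argument says nothing when the zeros form a curve or a surface, and then the algorithm can indeed fail to converge (Example 9).

We show that short cycles account for this failure. A cycle of length $n$ is a list $x_1,\dots,x_n$ with

$$\langle f(x_i),x_{i+1}-x_i\rangle>0\quad(1\le i\le n),\qquad x_{n+1}=x_1.\tag{4}$$

Quasimonotonicity excludes length $2$. Cyclic quasimonotonicity, studied by Daniilidis and Hadjisavvas [9], excludes every length and holds for gradients of quasiconvex functions. For such gradients, Kiwiel and Murty [10] analyzed steepest descent without restricting the stationary points.

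Our main result, Theorem 6, needs to exclude only finitely many lengths. For a bounded run, it suffices to exclude lengths up to $m+1$ near each continuum of asymptotic zeros, where $m<\infty$ is its affine dimension. If the zeros outside $S_D$ have empty interior in $C$, it suffices to exclude length $3$, *whatever the dimension*. In infinite dimension, this last statement requires that those continua which meet $S_D$ be finite-dimensional.

The proof extracts a recurrent limit curve from a nonconvergent run and builds a short cycle from its tangents. Taking limits of shifted interpolations is a device from stochastic approximation [11]. The first step of the proof adapts known arguments on proper quasimonotonicity [12, 13].

## 2. Preliminaries

The metric projection $P_C$ is nonexpansive and satisfies

$$\langle y-P_Cy,x-P_Cy\rangle\le0\quad(y\in H,\ x\in C).\tag{5}$$

The dimension of a set means the dimension of its affine hull. We write

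$$x\prec y\quad\Longleftrightarrow\quad\langle f(x),y-x\rangle>0.$$

This relation need not be transitive. It is norm open in $H\times H$, and $\{y:x\prec y\}$ is weakly open. Moreover,

$$x\prec y,\quad y\in\operatorname{conv}\{y_1,\dots,y_n\}\quad\Longrightarrow\quad x\prec y_i\text{ for some }i.\tag{6}$$

The operator $f$ is *quasimonotone* if $x\prec y\prec x$ never occurs. A point $z\in C$ lies in $S_D$ exactly when no $x\in C$ satisfies $x\prec z$.

Let $Z=\{u\in C:f(u)=0\}$. Let $Z_w\supset Z$ be the set of *asymptotic zeros*, that is, weak limits of sequences $x^k\in C$ with $f(x^k)\to0$. Then $Z_w=Z$ if (3) holds or $\dim C<\infty$.

**Definition 1.** A *critical continuum* is a weakly compact, weakly connected set $K\subset C$ with more than one point, all of whose points, with at most one exception, lie in $Z_w\setminus S_D$.

We use the following standard facts. A Lipschitz curve in $H$ is differentiable almost everywhere and is the integral of its derivative. Its derivative vanishes almost everywhere on the set where the curve vanishes.

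**Lemma 2** (Knaster–Kuratowski–Mazurkiewicz [14]). *Let $x_1,\dots,x_n\in H$ and let $G_1,\dots,G_n\subset H$ be closed. If $\operatorname{conv}\{x_i:i\in I\}\subset\bigcup_{i\in I}G_i$ for every nonempty index set $I$, then some point of $\operatorname{conv}\{x_1,\dots,x_n\}$ lies in every $G_i$.*

In the next two lemmas, $f$ is Lipschitz and quasimonotone on $H$.

**Lemma 3.** *Let $x\prec z$ and $R>\|z\|$. There are $\rho>0$ and a weakly open set $W\ni z$ such that*

$$\langle f(v),x-v\rangle\le-\rho\|f(v)\|\quad(v\in W,\ \|v\|\le R).\tag{7}$$

*In particular, $\langle f(z),x-z\rangle<0$ if $f(z)\ne0$.*

*Proof.* Put $2\beta=\langle f(x),z-x\rangle$ and $W=\{v:\langle f(x),v-x\rangle>\beta\}$. For small $\rho>0$, we have $x'\prec v$ whenever $\|x'-x\|\le\rho$, $v\in W$, and $\|v\|\le R$. Hence $\langle f(v),x'-v\rangle\le0$. Maximizing over $x'$ gives (7). □

**Lemma 4.** *Suppose that $Z\setminus S_D$ has empty norm interior relative to $C$. Then every $z\in C\setminus S_D$ is a norm limit of points $y\in C$ with $y\prec z$.*

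*Proof.* Choose $x\in C$ with $x\prec z$, and put $y_0=z+t(x-z)$ with $0<t<1$. Then $x\prec y_0$, so a neighborhood of $y_0$ misses $S_D$. Hence there are $y_j\in C$ with $y_j\to y_0$ and $f(y_j)\ne0$. Since $z-y_0=-\frac{t}{1-t}(x-y_0)$, Lemma 3 applied to $x\prec y_0$ gives

$$\liminf_j\Big\langle\frac{f(y_j)}{\|f(y_j)\|},z-y_j\Big\rangle\ge\frac{t\rho}{1-t}>0.$$

Thus $y_j\prec z$ for large $j$. Finally, $t$ can be taken arbitrarily small. □

## 3. Main Results

The standing assumptions are:

**(C1)** $f$ is quasimonotone on $H$.

**(C2)** $f$ is $\eta$-Lipschitz on $H$.

In place of (2) and (3), we assume either one of the following.

**(A)** Every critical continuum $K$ is finite-dimensional and has a weakly open neighborhood $W$ such that $W\cap C$ contains no cycle of length at most $\dim K+1$.

**(B)** The set $C$ contains no cycle of length $3$, the set $Z\setminus S_D$ has empty norm interior relative to $C$, and every critical continuum that meets $S_D$ is finite-dimensional.

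The last clause of (B) is automatic if $\dim C<\infty$. It is also automatic if $Z_w\setminus S_D$ is weakly closed, since then no critical continuum meets $S_D$.

The algorithm is that of [7].

> **Algorithm 1.** Take $u^0\in H$, $\lambda_0>0$, $\delta\in(0,1)$, and $\mu_k\in(0,1]$ with $\liminf_k\mu_k>0$. For $k\ge0$:
>
> *Step 1.* Put $v^k=P_C(u^k-\lambda_kf(u^k))$. Stop if $v^k=u^k$.
>
> *Step 2.* Put
> $$u^{k+1}=(1-\mu_k)u^k+\mu_k\big(v^k+\lambda_k(f(u^k)-f(v^k))\big),$$
> $$\lambda_{k+1}=\min\Big\{\lambda_k,\frac{\delta\|u^k-v^k\|}{\|f(u^k)-f(v^k)\|}\Big\},$$
> where the quotient is $+\infty$ if its denominator vanishes.

*Remark 5.* If the algorithm stops, then $u^k\in S$. We therefore consider only infinite runs. By (C2), the nonincreasing sequence $\lambda_k$ has a limit that is at least $\min\{\lambda_0,\delta/\eta\}$.

**Theorem 6.** *Assume (C1), (C2), and either (A) or (B). Then every bounded sequence $\{u^k\}$ generated by Algorithm 1 converges weakly to a point of $S$. If the limit is not in $S_D$, then it is a zero of $f$ and $\sum_k\|u^{k+1}-u^k\|<\infty$. Every run is bounded if $S_D\ne\emptyset$ or if $C$ is bounded.*

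*Proof.* **Step 1: a substitute for a dual solution.** We claim that

$$x_1,\dots,x_n\in C,\quad x_i\prec z\text{ for all }i\quad\Longrightarrow\quad z\notin\operatorname{conv}\{x_1,\dots,x_n\}.\tag{8}$$

Suppose that (8) fails. Under (B), Lemma 4 gives $y\prec z$ so close to $z$ that $x_i\prec y$ for all $i$. By (6), $y\prec x_i$ for some $i$, contrary to (C1).

Under (A), Carathéodory's theorem lets us assume that the $x_i$ are affinely independent and that $z$ is in the relative interior of their simplex. Necessarily $n\ge2$. A point $y$ of the simplex near $z$ satisfies $x_i\prec y$ for all $i$. If $f(y)\ne0$, Lemma 3 would give $\langle f(y),x_i-y\rangle<0$ for all $i$, which is impossible. So $f$ vanishes on the simplex near $z$.

Let $[z,y_i]$ be the longest initial subsegment of $[z,x_i]$ on which $f$ vanishes. Then $y_i\ne z,x_i$. Since $x_i\prec y$ for every $y\in[z,x_i)$, the set $K=\bigcup_i[z,y_i]$ is a critical continuum of dimension $n-1$. Take $W$ from (A), and choose $x_i'\in W\cap(y_i,x_i)$ with $f(x_i')\ne0$. Lemma 3 applied to $x_i\prec x_i'$ gives $x_i'\prec z$. As $z\in\operatorname{conv}\{x_1',\dots,x_n'\}$, for each $i$ there is $j\ne i$ with $x_i'\prec x_j'$. This produces a cycle of length at most $n$ in $W\cap C$, contrary to (A). So (8) holds.

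Let $F\subset C$ be nonempty and bounded. By (8) and Lemma 2, the weakly compact sets $\{q\in\overline{\operatorname{conv}}F:x\not\prec q\}$, $x\in F$, have the finite intersection property. Hence

$$\text{some }q\in C\text{ satisfies }x\not\prec q\text{ for all }x\in F.\tag{9}$$

In particular, $S_D\ne\emptyset$ if $C$ is bounded.

**Step 2: the basic estimate.** Put $r_k=\|u^k-v^k\|$ and

$$g^k=u^k-v^k-\lambda_k(f(u^k)-f(v^k)),$$

so that $u^{k+1}=u^k-\mu_kg^k$. Fix $\theta\in(\delta,1)$ and put $\kappa=1-\theta^2$. By Remark 5, after discarding finitely many iterates we have $\lambda_k\|f(u^k)-f(v^k)\|\le\theta r_k$. Consequently,

$$0<\|g^k\|\le2r_k,\qquad 2\langle g^k,u^k-v^k\rangle-\|g^k\|^2\ge\kappa r_k^2.$$

For $x\in C$, (5) gives

$$\langle g^k,x-v^k\rangle\le\lambda_k\langle f(v^k),x-v^k\rangle.\tag{10}$$

Expanding the square and using $\mu_k\le1$, we obtain Tseng's estimate

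$$\|u^{k+1}-x\|^2\le\|u^k-x\|^2-\kappa\mu_kr_k^2+2\mu_k\lambda_k\langle f(v^k),x-v^k\rangle\quad(x\in C).\tag{11}$$

Thus the run is bounded if $S_D\ne\emptyset$.

From now on, let $\{u^k\}$ be bounded. Then $\{v^k\}$ is bounded too. Apply (9) to $F=\{v^k\}$ and put $x=q$ in (11). It follows that $\|u^k-q\|$ converges, $r_k\to0$, and $u^{k+1}-u^k\to0$. Hence $\{u^k\}$ and $\{v^k\}$ have the same set $\Omega\subset C$ of weak cluster points.

If $p,p'\in\Omega\cap S_D$, then $\|u^k-p\|$ and $\|u^k-p'\|$ converge. So $\langle u^k,p-p'\rangle$ converges, which forces $p=p'$. Thus $\Omega\cap S_D$ has at most one point. If it has one, we take that point as $q$. After a translation, we assume that $q=0$.

**Step 3: the run near a point outside $S_D$.** Let $z\in\Omega\setminus S_D$ and choose $x\in C$ with $x\prec z$. Take $W,\rho$ from Lemma 3, with $R>\sup_k\|v^k\|$. Put $\varphi_k=\lambda_k\|f(v^k)\|$. When $v^k\in W$, inequalities (7), (10), and (11) give

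$$\rho\varphi_k\le2r_k\|v^k-x\|,\qquad 2\rho\mu_k\varphi_k\le\|u^k-x\|^2-\|u^{k+1}-x\|^2.\tag{12}$$

The first inequality shows that $z\in Z_w$.

Let $\Delta_k=\operatorname{dist}(u^k,C)\le r_k$. Applying (11) at the point $P_Cu^k$, we get

$$\Delta_{k+1}^2\le\Delta_k^2-\kappa\mu_kr_k^2+2\mu_k\varphi_kr_k.$$

If $\varphi_k\le\kappa r_k/4$, this yields $\Delta_k-\Delta_{k+1}\ge\kappa\mu_kr_k/4$. If $\varphi_k>\kappa r_k/4$, we use $\Delta_k-\Delta_{k+1}\ge-2\mu_kr_k$. In both cases,

$$\tfrac{\kappa}{4}\mu_kr_k\le\Delta_k-\Delta_{k+1}+(1+8/\kappa)\mu_k\varphi_k.$$

Together with (12), this gives a constant $M>0$ such that

$$\|u^{k+1}-u^k\|\le E_k-E_{k+1}\ \text{ whenever }v^k\in W,\qquad E_k=\tfrac8\kappa\Delta_k+M\|u^k-x\|^2.\tag{13}$$

Suppose that $\Omega=\{z\}$. If $z\in S_D$, we are done. Otherwise (13) holds for all large $k$, so the run has finite length and converges strongly, and $f(z)=0$ by (12).

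It remains to derive a contradiction when $\Omega$ has more than one point.

**Step 4: a recurrent limit curve.** The numbers $s_k=\sum_{i<k}\|u^{i+1}-u^i\|$ now increase strictly to infinity. Let $U$ be the piecewise affine, $1$-Lipschitz curve with $U(s_k)=u^k$. Define $k(s)$ by $s_{k(s)}\le s<s_{k(s)+1}$. Both $U(s)-u^{k(s)}$ and $U(s)-v^{k(s)}$ tend to zero in norm.

The closed convex hull $Q$ of all $u^k,v^k$ is bounded and separable. Its weak topology is therefore compact and is induced by a metric $\varrho$ with $\varrho(x,y)\le\|x-y\|$. The set $\Omega$ is the decreasing intersection of the weak closures of $U([s,\infty))$, so it is weakly compact and weakly connected. By Steps 2 and 3, it is a critical continuum. Under either (A) or (B),

$$\Omega\cap S_D=\emptyset\quad\text{or}\quad\dim\Omega<\infty.\tag{14}$$

Let $\Gamma$ be the set of locally uniform $\varrho$-limits on $[0,\infty)$ of curves $U(\sigma_j+\cdot)$ with $\sigma_j\to\infty$. By the Arzelà–Ascoli theorem, $\Gamma$ is compact and $\{\gamma(0):\gamma\in\Gamma\}=\Omega$. The set $\Gamma$ is invariant under the shifts $\gamma\mapsto\gamma(h+\cdot)$, $h\ge0$, and its members are $1$-Lipschitz in norm.

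Let $\gamma$ be the limit along $\sigma_j$, and write $k_j(t)=k(\sigma_j+t)$. Since $\|u^k\|$ converges,

$$\|u^{k_j(t')}-w\|^2-\|u^{k_j(t)}-w\|^2\longrightarrow-2\langle\gamma(t')-\gamma(t),w\rangle\quad(w\in H).\tag{15}$$

Every $\gamma\in\Gamma$ has the following three properties.

**(P1)** *The curve $\gamma$ is not constant on $[0,1]$ with a value outside $S_D$.*

Suppose that it is, with value $z$, and take $x,W$ from Step 3. For large $j$, we have $v^k\in W$ whenever $k_j(0)\le k<k_j(1)$. Sum (13) over these indices. The left side tends to $1$. The right side tends to $0$ by (15) and $\Delta_k\to0$, a contradiction.

**(P2)** *If $w\in C$ and $\langle\gamma'(t),w\rangle<0$, then every weak neighborhood of $\gamma(t)$ contains a point $v\in C$ with $v\prec w$.*

Choose $h>0$ so small that $\langle\gamma(t+h)-\gamma(t),w\rangle<0$ and the neighborhood contains the $\varrho$-ball of radius $2h$ about $\gamma(t)$. For large $j$, it contains every $v^k$ with $k_j(t)\le k<k_j(t+h)$. By (15), $\|u^{k+1}-w\|>\|u^k-w\|$ for one of these indices. Then $v^k\prec w$ by (11).

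**(P3)** *The function $\|\gamma(t)\|$ is nondecreasing.*

Otherwise $\langle\gamma'(t),\gamma(t)\rangle<0$ for some $t$. By (P2), there is $x\in C$ with $\langle\gamma'(t),x\rangle<0$ and $x\prec\gamma(t)$. Apply (P2) again, with $w=x$ and the neighborhood $\{y:x\prec y\}$. This gives $x\prec y\prec x$, contrary to (C1).

If $\Omega\cap S_D=\emptyset$, put $\Gamma_0=\Gamma$. Otherwise $\Omega\cap S_D=\{0\}$, and we put $\Gamma_0=\{\gamma\in\Gamma:\|\gamma(0)\|\ge\varepsilon\}$, with $\varepsilon>0$ so small that this set is nonempty. By (14) and (P3), $\Gamma_0$ is compact and shift invariant, and its curves avoid $S_D$.

By Zorn's lemma, $\Gamma_0$ contains a minimal nonempty compact shift invariant set $\mathcal M$. Fix $\gamma\in\mathcal M$, and put

$$\Lambda=\{\tilde\gamma(0):\tilde\gamma\in\mathcal M\},\qquad V=\overline{\operatorname{span}}(\Lambda-\Lambda),\qquad T=\{t>0:\gamma'(t)\text{ exists and is nonzero}\}.$$

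Let $P$ be the orthogonal projection onto $V$. The set $\Lambda\subset\Omega\setminus S_D$ is weakly compact and lies in $z_0+V$ for some $z_0\perp V$. The derivative $\gamma'$ takes values in $V$, and $T$ has positive measure by (P1).

By minimality, each shift maps $\mathcal M$ onto itself, and each tail $\gamma([h,\infty))$ is weakly dense in $\Lambda$. Hence a weakly continuous real function on $\Lambda$ that is monotone along $\gamma$ is constant. Applying this to linear functionals, and to the norm when $\dim V<\infty$, we obtain:

**(P4)** *If $Pw\ne0$, then $\{t\in T:\langle\gamma'(t),w\rangle<0\}$ has positive measure.*

**(P5)** *If $\dim V<\infty$, then $\langle\gamma'(t),\gamma(t)\rangle=0$ for all $t\in T$.*

We also have:

**(P6)** *$Pz\ne0$ for every $z\in\Lambda$.*

Otherwise $z_0\in\Lambda$, so $z_0=\tilde\gamma(1)$ for some $\tilde\gamma\in\mathcal M$. As $z_0$ is the unique point of least norm in $z_0+V$, (P3) makes $\tilde\gamma$ constant on $[0,1]$. This contradicts (P1).

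**Step 5: the contradiction under (A).** Here $\dim V\le m:=\dim\Omega<\infty$. Draw $t_1,t_2,\dots$ independently from a probability distribution with positive density on $T$. Put $z_i=\gamma(t_i)$ and $\tau_i=\gamma'(t_i)$. Almost surely, the following hold:

(i) For every nonzero $\xi\in V$, there is $i$ with $\langle\tau_i,\xi\rangle<0$.

(ii) If $i\ne j$ and $\langle\tau_i,z_j\rangle=0$, then $\langle\tau_i,\tau_j\rangle=0$.

For (i), the $\tau_i$ are almost surely dense in the support of their common law. By (P4), that support meets every open half-space of $V$ whose boundary contains the origin. For (ii), condition on $t_i$ and note that the derivative of $\langle\tau_i,\gamma(\cdot)\rangle$ vanishes almost everywhere on its zero set. Fix a sample satisfying (i) and (ii).

By (i) and separation in $V$, we have $0\in\operatorname{conv}\{\tau_i:i\ge1\}$. Carathéodory's theorem gives

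$$\sum_{i\in I}\alpha_i\tau_i=0,\qquad\alpha_i>0,\qquad1\le|I|\le m+1.$$

Let $j\in I$. If $\langle\tau_i,z_j\rangle\ge0$ for all $i\in I$, then all these numbers vanish. By (ii), $\alpha_j\|\tau_j\|^2=0$, which is false. So some $i\in I$ satisfies $\langle\tau_i,z_j\rangle<0$, and $i\ne j$ by (P5). Following these indices until one repeats, and relabeling, we get

$$\langle\tau_i,z_{i+1}\rangle<0\quad(1\le i\le l),\qquad z_{l+1}=z_1,\qquad2\le l\le m+1.$$

Let $W$ be the neighborhood of $\Omega$ given by (A). Using (P2) at $z_1,\dots,z_l$ in turn, choose points $x_i\in W\cap C$ as follows. First choose $x_1$ with $\langle\tau_l,x_1\rangle<0$ and $x_1\prec z_2$. For $1<i<l$, choose $x_i$ with $x_{i-1}\prec x_i\prec z_{i+1}$. Finally, since $x_{l-1}\prec z_l$ and $\langle\tau_l,x_1\rangle<0$, choose $x_l$ with $x_{l-1}\prec x_l\prec x_1$. This cycle contradicts (A).

**Step 6: the contradiction under (B).** For $t\in T$, let $X_t$ be the norm closure of $\{x\in C:x\prec\gamma(t)\}$. By Lemma 4, $\gamma(t)\in X_t$. The absence of cycles of length $3$ enters through the following statement about finite families:

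$$c_i\in X_{t_i},\quad w\in\operatorname{conv}\{c_1,\dots,c_n\}\quad\Longrightarrow\quad\langle\gamma'(t_i),w\rangle\ge0\text{ for some }i.\tag{16}$$

Suppose that all these inner products are negative. Perturbing the $c_i$ in $C$, and keeping the weights that define $w$, we may assume that $c_i\prec\gamma(t_i)$. By (P2), there are $v_i\in C$ with $c_i\prec v_i\prec w$. In particular, $w\notin S_D$. Lemma 4 gives $y\in C$ with $y\prec w$ and $v_i\prec y$ for all $i$. By (6), $y\prec c_i$ for some $i$. Then $y\prec c_i\prec v_i\prec y$, contrary to (B). This proves (16).

*The space $V$ is finite-dimensional.* Since $\Lambda$ is weakly compact and misses $S_D$, there are $x_1,\dots,x_n\in C$ with

$$\min_{y\in\Lambda}\max_i\langle f(x_i),y-x_i\rangle>0.$$

Fix $z\in\Lambda$. For small $\varepsilon>0$, the points $x_i'=(1-\varepsilon)x_i+\varepsilon z$ have the same property. Put

$$G_i=\{w:\langle\gamma'(t),w\rangle\ge0\text{ for all }t\in T\text{ with }x_i'\prec\gamma(t)\}.$$

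By (16), Lemma 2 applies to the points $x_i'$ and the sets $G_i$. It gives $w\in\operatorname{conv}\{x_i'\}$ with $\langle\gamma'(t),w\rangle\ge0$ for all $t\in T$. By (P4), $Pw=0$, and hence $Pz\in\operatorname{span}\{Px_1,\dots,Px_n\}$. As $z\in\Lambda$ was arbitrary, $\dim V\le n$.

*The curve surrounds $z_0$ in some subspace.* Let $N$ be a null set. By (P4) and compactness of the unit sphere of $V$, there are finitely many $t_i\in T\setminus N$ such that each nonzero $\xi\in V$ satisfies $\langle\gamma'(t_i),\xi\rangle<0$ for some $i$. By (16), Lemma 2 applies to the points $\gamma(t_i)$ and the half-spaces $\{w:\langle\gamma'(t_i),w\rangle\ge0\}$. The resulting point satisfies $Pw=0$. Thus $0\in\operatorname{conv}P\gamma(T\setminus N)$.

For a subspace $L\subset V$, put $T_L=\{t\in T:P\gamma(t)\in L\}$. We may therefore choose $L$ of least dimension such that

$$0\in\operatorname{conv}P\gamma(T_L\setminus N)\quad\text{for every null set }N.\tag{17}$$

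By (P6), $L\ne\{0\}$. In (17), the origin is in fact always an interior point relative to $L$. Otherwise there are a null set $N$ and a nonzero $e\in L$ with $\langle e,P\gamma(t)\rangle\ge0$ on $T_L\setminus N$. For any null set $N'$, a convex representation of $0$ by points of $P\gamma(T_L\setminus(N\cup N'))$ then uses only points of $e^\perp$. So $L\cap e^\perp$ also satisfies (17), contrary to minimality.

*Two independent tangents violate (16).* We have $\gamma'(t)\in L$ for almost every $t\in T_L$, because the component of $P\gamma$ orthogonal to $L$ vanishes on $T_L$. Also, for each $\tau\ne0$, the set $\{t\in T:\gamma'(t)\in\mathbb R\tau\}$ is null. Indeed, on this set $\langle\tau,\gamma(\cdot)\rangle$ vanishes by (P5), while its derivative does not.

Using the interior property twice, choose first a finite set $T_1\subset T_L$ and then a finite set $T_2\subset T_L$ such that:

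- for all $a\in T_1$ and $b\in T_2$, the vectors $\gamma'(a),\gamma'(b)$ lie in $L$ and are linearly independent;
- $z_0+O\subset\operatorname{conv}\gamma(T_1)\cap\operatorname{conv}\gamma(T_2)$ for some open ball $O$ of $L$ centered at $0$.

Let $c\in z_0+(O\setminus\{0\})$. By (P4) and (P2), $c\notin S_D$. By Lemma 4, $c$ is a limit of points $y\in C$ with $y\prec c$. By (6), each such $y$ satisfies $y\prec\gamma(a)$ for some $a\in T_1$. Hence $c\in X_a$ for some $a\in T_1$. Likewise, $c\in X_b$ for some $b\in T_2$. Therefore the finitely many closed sets

$$Y_{ab}=\{\xi\in L:z_0+\xi\in X_a,\ z_0-\xi\in X_b\},\qquad a\in T_1,\ b\in T_2,$$

cover $O\setminus\{0\}$. One of them has an interior point $\xi$ relative to $L$.

By linear independence, there is $\zeta\in L$ with $\langle\gamma'(a),\zeta\rangle<0$ and $\langle\gamma'(b),\zeta\rangle<0$. Scale $\zeta$ so that $\xi\pm\zeta\in Y_{ab}$. Then

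$$z_0+\xi+\zeta\in X_a,\qquad z_0-\xi+\zeta\in X_b.$$

Their midpoint $z_0+\zeta$ has negative inner product with both $\gamma'(a)$ and $\gamma'(b)$, since $z_0\perp V$. This contradicts (16) and finishes the proof. □

**Corollary 7.** *Assume (C1), (C2), and $\dim C=d<\infty$. Every bounded run of Algorithm 1 converges strongly to a point of $S$ in each of the following cases:*

*(i) $Z\setminus S_D$ has empty interior relative to $C$, and $C$ contains no cycle of length $3$;*

*(ii) $C$ contains no cycle of length at most $d+1$.*

*Proof.* Case (i) implies (B), and case (ii) implies (A). Convergence is strong because $v^k\in C$ and $u^k-v^k\to0$. □

**Corollary 8.** *Assume (C1), (C2), and (3), and let $m\ge1$ be an integer. Suppose that $Z\setminus S_D$ is covered by countably many pairwise disjoint closed convex sets of dimension at most $m$, and that $C$ contains no cycle of length at most $m+1$. Then every bounded run of Algorithm 1 converges weakly to a point of $S$. For $m=1$, the assumption on cycles follows from (C1).*

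*Proof.* By (3), $Z_w=Z$. A critical continuum is thus covered by the given weakly closed sets and at most one further point. Sierpiński's theorem [15, Theorem 6.1.27] says that if a compact connected Hausdorff space is a countable union of pairwise disjoint closed sets, then at most one of them is nonempty. So the continuum lies in one of the given sets, and (A) holds. □

Taking $m=1$ and finitely many singletons recovers [7, Theorem 4], since $S_D\ne\emptyset$ makes every run bounded.

The next two examples show that both lengths in Corollary 7 are optimal for $d\ge2$. In both, $C=H$ and $\mu_k=1$.

*Example 9 (length $3$ is needed).* Identify $\mathbb R^2$ with $\mathbb C$, and put

$$f(x)=\phi(|x|)\,ix,\qquad\phi(s)=\frac{|s-1|}{\max\{1,s\}}.$$

This map is $1$-Lipschitz. It is quasimonotone because $\langle ix,y\rangle=-\langle iy,x\rangle$. Its zeros are the origin and the unit circle, and $0\in S_D$.

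Take $\lambda_0=\lambda\le\delta$, so that the step size stays constant. If $|u^k|=1+\varepsilon_k$ with small $\varepsilon_k>0$, then

$$v^k=(1-i\alpha)u^k,\qquad u^{k+1}=(1-\alpha\beta-i\beta)u^k,$$

where $\alpha=\lambda\phi(|u^k|)$ and $\beta=\lambda\phi(|v^k|)$ are both $\lambda\varepsilon_k+O(\varepsilon_k^2)$. Thus $\varepsilon_{k+1}=\varepsilon_k-\lambda^2\varepsilon_k^2/2+O(\varepsilon_k^3)$. For small $\varepsilon_0>0$, it follows that $\varepsilon_k\sim2/(\lambda^2k)$, and step $k$ turns clockwise through an angle asymptotic to $2/(\lambda k)$. So every point of the unit circle is a cluster point. The map $(x,y)\mapsto(f(x),0)$ gives the same behavior in every dimension $d\ge2$.

*Example 10 (length $d+1$ is needed).* Let $d\ge2$ and $n=d+1$. Identify $\mathbb R^d$ with the hyperplane $\{y\in\mathbb R^n:\sum_jy_j=1\}$. Read indices modulo $n$, and write $D_j(y)=y_{j+1}-y_j$. Let $w_i\in\mathbb R^n$ have coordinate sum zero and satisfy

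$$D_i(w_i)=0,\qquad D_{i+1}(w_i)=-2(n-2),\qquad D_j(w_i)=2\ \text{ otherwise}.$$

For small $\varepsilon>0$, with $e_i$ the standard basis vectors, put

$$b_i=\tfrac{1-\varepsilon}{2}e_i+\tfrac{1+\varepsilon}{2}e_{i+1}+\varepsilon w_i,\qquad F(e_i)=e_i-b_i,\qquad F(b_i)=e_i-e_{i+1}.$$

The number $\langle F(b_j),b_i-b_j\rangle=\varepsilon-D_j(b_i)$ is positive for $i=j-1$ and negative for $i\ne j-1,j$. If $y\ne e_i$ is one of the $2n$ points $e_j,b_j$, then $\langle F(e_i),y-e_i\rangle\le-\frac14+O(\varepsilon)<0$. Define the Lipschitz map

$$f(x)=\sum_p\max\{0,1-\|x-p\|/\rho\}\,F(p),$$

where $p$ ranges over these $2n$ points. Choose $\rho$ so small that the balls of radius $\rho$ about them are disjoint and the strict signs above persist between the balls.

Every point of a cycle lies in one of the balls. Within the ball about $p$, the relation $x\prec y$ forces $\langle F(p),y-x\rangle>0$, so no cycle lies in a single ball. A cycle cannot leave a ball about $e_i$, and so it meets none of these. It must therefore visit all $n$ balls about the $b_i$. Hence there is no cycle of length at most $d$. In particular, $f$ is quasimonotone.

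Take $\lambda_0=1$ and $\delta=1-\varepsilon$. For small $\varepsilon$,

$$\|F(e_i)-F(b_i)\|^2=\tfrac12\delta^2+\varepsilon^2\|w_i\|^2\le\tfrac12\delta^2(1+\varepsilon)^2\le\delta^2\|e_i-b_i\|^2.$$

Starting from $u^0=e_0$, we get $\lambda_k=1$, $u^k=e_k$, and $v^k=b_k$ for all $k$. The run is periodic, and none of its points solves (1). Thus $\dim K+1$ cannot be replaced by $\dim K$ in (A). For $d\ge3$, the example also shows that the empty interior assumption cannot be removed from (B).

*Remark 11.* Excluding length $3$ is strictly weaker than cyclic quasimonotonicity. The planar rotation through an angle $\alpha\in(0,\pi/3]$ is $3$-cyclically monotone [16], meaning that the three inner products in (4) always have a nonpositive sum. So it has no cycle of length $3$, although a suitably oriented regular $n$-gon centered at the origin is a cycle when $n>\pi/\alpha$. Moreover, multiplying an operator by a nonnegative function can add zeros but creates no cycles.

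*Remark 12.* The proof uses the step sizes only through $\lim_k\lambda_k\in(0,\infty)$ and $\lambda_{k+1}\|f(u^k)-f(v^k)\|\le\delta r_k$. It therefore covers the rule with summable increments used in [6, 8]. The hypotheses of [8] make $Z_w\setminus S_D$ weakly discrete, so there is no critical continuum and (A) holds. Hence the weak convergence results of both papers are included.

*Remark 13.* Two questions are not settled here. First, we do not know whether the last clause of (B) is necessary in infinite dimension. It was used only for (14). Without it, the proof still shows that a bounded run either converges weakly to a solution or has a weak cluster point in $S_D$. Second, Example 10 has $S_D=\emptyset$. For $d\ge3$, we do not claim that the length $d+1$ remains optimal when a dual solution is assumed.
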